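# A lattice constant in the minimax risk of periodic errors-in-variables regression with dependent Gaussian covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study minimax estimation of a regression function whose covariate is a stationary Gaussian process observed with normal measurement error. The measurement error variance and the spectral density of the covariate are known, and the latter has a continuous reciprocal. The regression error is a linear process plus an arbitrarily small, conditionally centred term of unknown law. Both processes may be long-range dependent. For periodic functions in a Sobolev ball of order $s$ and radius $L$, the minimax integrated squared risk is asymptotic to $L^2(v_1/\log n)^s$, where $v_1$ solves a short vector problem in a lattice determined by the covariate. Without the small extra term we obtain two-sided bounds, which coincide for fractionally integrated covariates. Estimators linear in the responses, such as deconvolution kernel estimators, can miss the optimum by an arbitrarily large factor, even for nonperiodic functions. For periodic supersmooth functions and a Gaussian error process we find the minimax exponent, which involves the dependence of both processes.

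*Key words:* errors-in-variables, supersmooth case, long-range dependence, minimax lower bound, exact constant, short lattice vectors

## 1. Introduction

Suppose that a response $Y_j$ depends on a covariate $X_j$ through an unknown function $m$, and that only $W_j=X_j+U_j$ is recorded. For independent data and normal $U_j$, Fan and Truong (1993) proved that the best rate is a power of $\log n$ and that deconvolution kernel estimators attain it. Delaigle et al. (2009) gave local polynomial versions. Constants matter at such rates: halving $v$ in a risk $(v/\log n)^s$ is worth as much as squaring the sample size. For exact constants in density deconvolution with independent data, see Efromovich (1997) and Butucea and Tsybakov (2008).

For dependent data, the literature on measurement error mostly analyses kernel estimators. Fan and Masry (1992) treated mixing processes, and Kulik (2008) treated density estimation under long-range dependence (LRD). Without measurement error, LRD of the regression errors enters the minimax rate (Yang, 2001), while LRD of the covariate leaves the leading term of the integrated risk of kernel estimators unchanged (Kulik and Lorek, 2011).

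Honda (2009) studied errors-in-variables regression for linear processes and argued that LRD of the covariate matters once there is measurement error. For normal $U_j$, however, his Theorem 3 shows the dependence only in a stochastic term. That term is dominated by a bias of order $1/\log n$ which is the same as for independent data. No lower bound is given.

We determine how far this can be improved when the covariate is Gaussian with known spectral density and $m$ is periodic. Given the process $\{W_j\}$, the covariate is known up to a stationary Gaussian error $\{G_j\}$. The Fourier coefficient $\theta_t$ of $m$ therefore reaches a single response damped by $\exp\{-t^2\mathrm{Var}(G_0)/2\}$. The product $Y_0Y_1Y_2$ contains $\theta_t^2\bar\theta_t$, which also determines $\theta_t$. Its damping factor is $\exp\{-t^2\mathrm{Var}(G_0-G_1+G_2)/2\}$, and this can be much milder.

In general a sequence $k$ with entries in $\{-1,0,1\}$ reveals the modulus of $\theta_t$ and $\sum k_j$ times its phase. Let $v_1$ be the lowest level of $\mathrm{Var}(\sum k_jG_j)$ at which the available sums $\sum k_j$ have greatest common divisor one. We prove that the minimax risk over a Sobolev ball is asymptotic to $L^2(v_1/\log n)^s$. We know of no earlier exact minimax risk for this problem with dependent covariates.

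The general statement allows an arbitrarily small error term of which only the conditional mean is specified, as in Fan and Truong (1993). In the homoscedastic model of Honda (2009), which has no such term, our lower bound uses all integer sequences $k$. The bounds agree for fractionally integrated covariates and in other examples, but we do not prove that they always agree. For nonperiodic functions we give pointwise bounds and not the exact constant.

Several ingredients are borrowed. Conditioning on $\{W_j\}$ is regression calibration (Carroll et al., 2006). It leads to a Berkson model, for which Delaigle et al. (2006) used trigonometric series. Phases are recovered from products of Fourier coefficients in multi-reference alignment (Bandeira et al., 2020). Short dual vectors govern Gaussian laws modulo a lattice (Micciancio and Regev, 2007), and Garban and Sepúlveda (2020) study a Gaussian field observed modulo a period. Our lower bound uses splitting in the manner of Nummelin (1978), which here breaks the dependent sample into independent clusters of bounded size.

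Section 2 contains the model and the constants. Finitely smooth and supersmooth regression functions are treated in sections 3 and 4. Section 5 proves the propositions, and section 6 collects the lemmas.

We write $C$, $c$ and $\delta$ for positive constants free of $n$, and $\mathrm i$ for the imaginary unit. A spectral density $f$ is normalized so that the autocovariances are $(2\pi)^{-1}\int_{-\pi}^{\pi}e^{\mathrm il\lambda}f(\lambda)d\lambda$.

## 2. Data generating process and lattice constants

We observe $(Y_j,W_j)$, $j=1,\dots,n$, where
$$Y_j=m(X_j)+\eta_j+e_j,\qquad W_j=X_j+U_j.\tag{1}$$
The processes $\{X_j\}$, $\{\eta_j\}$ and $\{U_j\}$ are indexed by $\mathbb Z$ and are mutually independent. The $U_j$ are i.i.d. $N(0,\sigma_U^2)$ with known $\sigma_U>0$.

Given these processes, the $e_j$ are independent with laws $P_e(\cdot\mid X_j)$. The kernel $P_e$ is unknown, except that each $P_e(\cdot\mid x)$ has mean zero and is supported in $[-\Delta,\Delta]$ for a fixed $\Delta\ge0$. The case $\Delta=0$ is the model of Honda (2009) with a constant scale function. The following assumptions hold throughout.

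**Assumption X**

(i) $\{X_j\}$ is a centred stationary Gaussian process with known spectral density $f$, and $1/f$ is finite and continuous on $[-\pi,\pi]$.

(ii) $|\mathrm{Cov}(X_0,X_l)|\le Cl^{-\delta_X}$ for $l\ge1$ and some $\delta_X\in(0,1)$.

**Assumption E**

(i) $\eta_j=\sum_{l\ge0}a_l\epsilon_{j-l}$, where the $\epsilon_j$ are i.i.d. and centred, with moments of all orders.

(ii) $\sum_l|a_{l+1}-a_l|<\infty$, and $\sum_{r=0}^n\sum_l|a_la_{l+r}|\le n^{1-\gamma_a+o(1)}$ for some $\gamma_a\in(0,1]$.

Assumption X allows $f$ to have poles. Assumption E(ii) holds with $\gamma_a=1$ for absolutely summable coefficients. It also holds for eventually monotone coefficients that vary regularly with index $-(1+\gamma_a)/2$.

By Wiener's smoothing formula, $G_j=X_j-\mathrm E(X_j\mid W_l,\,l\in\mathbb Z)$ is a stationary Gaussian process, independent of $\{W_l\}$, with spectral density
$$g=(1/f+1/\sigma_U^2)^{-1}.$$
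This function is continuous and $g_0=\min g>0$.

For a finitely supported integer sequence $k=(k_j)$, put $\langle k\rangle=\sum k_j$, $|k|=\sum|k_j|$ and
$$Q(k)=\mathrm{Var}\Big(\sum_jk_jG_j\Big)=\frac1{2\pi}\int_{-\pi}^{\pi}\Big|\sum_jk_je^{\mathrm ij\lambda}\Big|^2g(\lambda)d\lambda\ \ge\ g_0\sum_jk_j^2 .$$
We call $k$ *ternary* if $\max_j|k_j|\le1$. For $h\in\{1,\infty\}$ and $\alpha\ge0$, define
$$v_h(\alpha)=\inf\Big\{v:\ \gcd\{\langle k\rangle:\ \max_j|k_j|\le h,\ Q(k)+\alpha|k|\le v\}=1\Big\},\tag{2}$$
with $\gcd\{0\}=0$, and write $v_h=v_h(0)$. We also put
$$v_{\rm lin}=\mathrm{Var}(G_0),\qquad v_{\rm odd}=\inf\{Q(k):\langle k\rangle\text{ is odd}\}.$$
The definitions give $g_0\le v_{\rm odd}\le v_\infty\le v_1\le v_{\rm lin}<\sigma_U^2$. Moreover,
$$v_\infty=v_1\quad\text{whenever}\quad v_1\le5g_0.\tag{3}$$
Indeed, a nonternary $k$ has $Q(k)\ge4v_{\rm lin}$ if it has a single nonzero entry, and $Q(k)\ge5g_0$ otherwise. Such sequences then play no role below the level $v_1$. In particular, (3) applies if $\sigma_U^2\le4\min f$.

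For a $2\pi$-periodic function $m(x)=\sum_t\theta_te^{\mathrm itx}$, let $\|m\|^2=\sum_t|\theta_t|^2$. For a class $\mathcal M$ and a fixed $x_0$, the minimax risks are
$$R_n(\mathcal M)=\inf_{\hat m}\sup_{m\in\mathcal M,\,P_e}\mathrm E\|\hat m-m\|^2,\qquad r_n(\mathcal M)=\inf_{\hat m}\sup_{m\in\mathcal M,\,P_e}\big\{\mathrm E(\hat m(x_0)-m(x_0))^2\big\}^{1/2}.$$
We write $R_n^{\rm lin}$ and $r_n^{\rm lin}$ when the infimum is restricted to *linear estimators* $\hat m(x)=\sum_jw_j(x)Y_j$. Their weights may depend arbitrarily on $W^{(n)}=(W_1,\dots,W_n)$. The local polynomial deconvolution estimators are of this form.

## 3. Finitely smooth case

We first state the theorems and give examples. We then state three propositions and derive the theorems from them.

Fix $s>0$ and $L>0$. Let $\mathcal S$ be the class of $2\pi$-periodic functions with $\sum_t(1\vee|t|)^{2s}|\theta_t|^2\le L^2$.

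**Theorem 1.** *Suppose that Assumptions X and E hold.*

*(a) If $\Delta>0$, then $(\log n)^sR_n(\mathcal S)\to L^2v_1^s$.*

*(b) If $\Delta=0$, then*
$$L^2v_\infty^s\le\liminf_n\,(\log n)^sR_n(\mathcal S)\le\limsup_n\,(\log n)^sR_n(\mathcal S)\le L^2v_1^s .$$

The next theorem concerns estimation at a point under second order smoothness, as in Honda (2009). Let $\mathcal C$ consist of the functions on $\mathbb R$ with $|m|\le L$ and an $L$-Lipschitz derivative. Let $\mathcal C_{\rm per}$ be its $2\pi$-periodic members. For a nonzero ternary $k$, put
$$\kappa^2=\mathrm{Var}\Big(\sum_jk_jX_j\Big),\qquad\tilde v(k)=\kappa^2\log(1+|k|\sigma_U^2/\kappa^2).$$

**Theorem 2.** *Suppose that Assumptions X and E hold, and let $\Delta\ge0$. Then*
$$\frac{\pi^2L}{8}v_{\rm odd}\le\liminf_n\,(\log n)\,r_n(\mathcal C_{\rm per})\le\limsup_n\,(\log n)\,r_n(\mathcal C_{\rm per})\le\frac{\pi^2L}{8}v_1 .$$
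*The same inequalities hold for $\mathcal C$ with $v_1$ replaced by $\tilde v(k)$, for any ternary $k$ with $\langle k\rangle=1$.*

**Theorem 3.** *Suppose that Assumptions X and E hold and that the spectral density of $\{\eta_j\}$ is bounded away from zero. For every $\Delta\ge0$,*
$$(\log n)^sR_n^{\rm lin}(\mathcal S)\to L^2v_{\rm lin}^s,\qquad(\log n)\,r_n^{\rm lin}(\mathcal C_{\rm per})\to\frac{\pi^2L}{8}v_{\rm lin}.$$

The regression errors do not enter these constants. In fact, the lower bounds in Theorems 1 and 2 hold for every process $\{\eta_j\}$ independent of the others, including $\eta_j=0$.

The dependence of the covariate does enter, and it always helps. With $\sigma_X^2=\mathrm{Var}(X_0)$, Jensen's inequality gives $v_{\rm lin}\le\sigma_X^2\sigma_U^2/(\sigma_X^2+\sigma_U^2)$, with equality only for independent covariates. For those, $v_{\rm odd}=v_{\rm lin}$.

**Example 1 (fractional integration).** Let $f(\lambda)=\sigma_\xi^2|1-e^{\mathrm i\lambda}|^{\gamma_b-1}$ with $0<\gamma_b<1$. By Lemma 4, $Q(k)\ge v_{\rm lin}$ whenever $\langle k\rangle\ne0$. Hence $v_\infty(\alpha)=v_1(\alpha)=v_{\rm lin}+\alpha$, and
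$$v_{\rm odd}=v_{\rm lin}=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{d\lambda}{\sigma_U^{-2}+\sigma_\xi^{-2}|1-e^{\mathrm i\lambda}|^{1-\gamma_b}}.\tag{4}$$
Theorems 1 and 2 therefore give exact constants for $\mathcal S$ and $\mathcal C_{\rm per}$, also when $\Delta=0$. If $\sigma_X^2$ is held fixed and $\gamma_b\to0$, then $\sigma_\xi\to0$ and (4) tends to zero.

**Example 2 (LRD with a cycle of length six).** Let $\sigma_U=\sigma_X=1$ and let $b>0$ be small. Put
$$I_0=\{|\lambda|\le b^3\},\qquad I_1=\{\,||\lambda|-\pi/3|\le b\,\}.$$
Take $f\ge b^2$ satisfying Assumption X, with $f=b^2$ outside $I_0\cup I_1$. Require that $f\ge1$ for $||\lambda|-\pi/3|\le b/2$ and that $(2\pi)^{-1}\int_{I_0}f\le b^2$. This permits a pole of order $|\lambda|^{\gamma_b-1}$ at zero for any $\gamma_b\in(0,1)$.

We have $g\le1$, $g_0=b^2/(1+b^2)$ and $v_{\rm lin}\ge b/(2\pi)$. For $k=(1,-1,1)$, the squared transfer function is $(2\cos\lambda-1)^2$. It is at most $1$ on $I_0$ and at most $4b^2$ on $I_1$. Consequently $Q(k)\le3g_0+3b^3$ and $\kappa^2\le8b^2$.

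A sequence with odd sum is either a signed unit sequence or has $\sum k_j^2\ge3$. Together with (3), this gives for small $b$
$$3g_0\le v_{\rm odd}\le v_\infty=v_1\le3g_0+3b^3,\qquad\tilde v(k)=O(b^2\log(1/b)).$$
Thus Theorem 1(b) is exact. Under the condition of Theorem 3, linear estimators lose asymptotically a factor of at least $cb^{-s}$ over $\mathcal S$. Over the nonperiodic class $\mathcal C\supset\mathcal C_{\rm per}$, they lose a factor of at least $c/\{b\log(1/b)\}$.

**Example 3 (the length of the cycle matters).** Let $0<\rho<1$ and let the $\xi_j$ be i.i.d. $N(0,\sigma_\xi^2)$.

The autoregression $X_j=\rho X_{j-1}-\rho^2X_{j-2}+\xi_j$ has a cycle of length six. As $\rho\to1$, $g$ tends uniformly to $\{\sigma_U^{-2}+\sigma_\xi^{-2}(2\cos\lambda-1)^2\}^{-1}$. If $\sigma_\xi\le\sigma_U$, this limit has $Q(1,-1,1)\le\sigma_\xi^2$ and $v_{\rm lin}\ge\sigma_\xi\sigma_U/(2\pi)$. So $v_1/v_{\rm lin}$ can be arbitrarily small.

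The autoregression $X_j=-\rho^2X_{j-2}+\xi_j$ has a cycle of length four. Here $\{G_j\}$ has covariance zero at odd lags and $v_{\rm lin}(-r)^{|l|}$ at lag $2l$, for some $r\in(0,1)$. If $\langle k\rangle$ is odd, one of the sequences $((-1)^lk_{2l})_l$ and $((-1)^lk_{2l+1})_l$ has an odd sum. Lemma 4(i) then gives $Q(k)\ge v_{\rm lin}$. Hence $v_{\rm odd}=v_1=v_{\rm lin}$ for all parameter values.

We turn to the propositions. The first gives the upper bounds for periodic functions.

**Proposition 1.** *Let $\alpha\ge0$, $v>v_1(\alpha)$ and $T=(\log n/v)^{1/2}$. There are estimators $\hat\theta_t$ and a constant $\delta>0$ such that, uniformly in periodic $m$ with $\|m\|\le L$ and in $P_e$,*
$$\mathrm E|\hat\theta_0-\theta_0|^2\le n^{-\gamma_a+o(1)},\qquad\max_{1\le|t|\le T}\mathrm E|\hat\theta_t-\theta_t|^2=O(n^{-\alpha/v-\delta}).$$
*If $v>v_{\rm lin}+\alpha$, they can be taken linear in the responses.*

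For the lower bounds, let $K=K_n$ be a Markov kernel from $\mathbb R/2\pi\mathbb Z$ to $\mathbb R$. Let $\varphi$ be uniform on the circle and let $Z$ have conditional law $K(\cdot\mid\varphi)$. Write $\nu$ for the law of $Z$, and put $c_l(z)=\mathrm E(e^{-\mathrm il\varphi}\mid Z=z)$.

Given $\{X_j\}$ and $\{U_j\}$, draw $Z_1,\dots,Z_n$ independently from $K(\cdot\mid tX_j+\omega)$. Let $\mathbb P_\omega$ be the law of $(W_j,Z_j)_{1\le j\le n}$.

**Proposition 2.** *Let $h\in\{1,\infty\}$, $\alpha\ge0$, $0<v<v_h(\alpha)$ and $t=\lceil(\log n/v)^{1/2}\rceil$. Suppose that, for a constant $C_0$,*
$$c_l=0\ \text{ for }|l|>h,\qquad\|c_l\|_{L^2(\nu)}\le(C_0e^{-\alpha t^2/2})^{|l|}\ \text{ for all }l.\tag{5}$$
*Then there is an integer $q\ge2$, free of $n$, such that the total variation distance between $\mathbb P_{2\pi r/q}$ and $\mathbb P_0$ tends to zero for every integer $r$. When $h=\infty$ and $\alpha=0$, condition (5) holds for every $K$, and we can take $q=2$ if $v<v_{\rm odd}$.*

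The last proposition deals with nonperiodic functions.

**Proposition 3.** *Let $k$ be ternary with $\langle k\rangle=1$, let $v>\tilde v(k)$, and put $T=(\log n/v)^{1/2}$. Fix a real $\chi\in C_c^\infty(\mathbb R)$ and put $\vartheta(t)=\int\chi(x)m(x)e^{-\mathrm itx}dx$. There are estimators with $\mathrm E|\hat\vartheta(t)-\vartheta(t)|^2=O(T^{-D})$ for every $D$, uniformly in real $|t|\le T$, in $m\in\mathcal C$ and in $P_e$.*

**Proof of Theorem 1.** Take $v>v_1$ and $\alpha=0$ in Proposition 1. The real part of $\sum_{|t|\le T}\hat\theta_te^{\mathrm itx}$ has risk at most $L^2T^{-2s}+O(n^{-c})$ over $\mathcal S$. Letting $v\downarrow v_1$ proves the upper bounds.

For the lower bounds, take $h=1$ in case (a) and $h=\infty$ in case (b). Let $v<v_h$, let $t$ be as in Proposition 2, and put
$$m_\omega(x)=\sqrt2A\cos(tx+\omega),\qquad A=Lt^{-s}.$$
These functions belong to $\mathcal S$.

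In case (b), put $Z_j=m_\omega(X_j)$. In case (a), let $Z_j=\pm\Delta/2$ with conditional probabilities $1/2\pm m_\omega(X_j)/\Delta$. Then $e_j=Z_j-m_\omega(X_j)$ is admissible for large $n$. Also $|c_{\pm1}|=\sqrt2A/\Delta$ and $c_l=0$ for $|l|>1$.

In both cases (5) holds with $\alpha=0$, and $Y_j=Z_j+\eta_j$. Adding an independent process does not increase total variation. The laws of the data under $\omega=2\pi r/q$, $0\le r<q$, therefore have a common minorant of mass $1-o(1)$.

The corresponding $q$ functions sum to zero and each has norm $A$. Hence, for every $\hat m$,
$$\frac1q\sum_{r=0}^{q-1}\|\hat m-m_{2\pi r/q}\|^2=\|\hat m\|^2+A^2 .$$
Integrating against the common minorant gives
$$\max_{0\le r<q}\mathrm E_{2\pi r/q}\|\hat m-m_{2\pi r/q}\|^2\ge A^2(1-o(1)).\tag{6}$$
Letting $v\uparrow v_h$ finishes the proof. ∎

**Proof of Theorem 2.** Define $\psi$ by $\psi(x)=\pi^2/8-x^2/2$ for $|x|\le\pi/2$ and $\psi(x+\pi)=-\psi(x)$. Its derivative is 1-Lipschitz. Take $v<v_{\rm odd}$ and $t$ as in Proposition 2. For large $n$, the functions
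$$m_\omega(x)=Lt^{-2}\psi(t(x-x_0)+\omega),\qquad\omega\in\{0,\pi\},$$
belong to $\mathcal C_{\rm per}$. Their values at $x_0$ are $\pm\pi^2L/(8t^2)$. Apply Proposition 2 with $Z_j=m_\omega(X_j)$ and $q=2$. The argument for (6) gives the lower bound for both classes.

For the upper bound over $\mathcal C_{\rm per}$, insert the estimators of Proposition 1 in the approximation of Lemma 5 with $N=\lfloor T\rfloor+1$. The root mean squared error is at most $\pi^2L/(8T^2)+O(n^{-c})$. Let $v\downarrow v_1$.

For $m\in\mathcal C$, Taylor's formula gives $|m'|\le2L$. Choose $\chi\in C_c^\infty$ with $0\le\chi\le1$, $\chi(x_0)=1$ and $|\chi'|,|\chi''|\le\delta$. Then $|(\chi m)''|\le L(1+5\delta)$ almost everywhere.

Extend $\chi m$ periodically from an interval of length $2\pi P$ containing the support of $\chi$. Its Fourier coefficients are $\vartheta(t)/(2\pi P)$, $t\in\mathbb Z/P$. Proposition 3 and the rescaled Lemma 5 give a root mean squared error of at most $\pi^2L(1+5\delta)/(8T^2)+o(T^{-2})$. Let $\delta\downarrow0$ and $v\downarrow\tilde v(k)$. ∎

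**Proof of Theorem 3.** The upper bounds follow as above from the last assertion of Proposition 1.

Let $\rho^2>0$ be a lower bound for the spectral density of $\{\eta_j\}$. Take $e_j=0$, $t=\lceil(\log n/v_{\rm lin})^{1/2}\rceil$ and $m(x)=\sqrt2A\cos tx$ with $A=Lt^{-s}$. Given $W^{(n)}$, each $X_j$ is normal with variance at least $v_{\rm lin}$. Thus
$$|\mathrm E(Y_j\mid W^{(n)})|\le CAe^{-t^2v_{\rm lin}/2}\le CAn^{-1/2}.\tag{7}$$
For a linear estimator, put $\Lambda^2=\sum_j\|w_j\|^2$. By (7), its conditional mean has norm at most $CA\Lambda$. Its integrated conditional variance is at least $\rho^2\Lambda^2$. The conditional risk is therefore at least
$$(A-CA\Lambda)_+^2+\rho^2\Lambda^2\ge\frac{A^2\rho^2}{\rho^2+C^2A^2}=A^2(1-o(1)).$$

For the pointwise risk, use $m(x)=Lt^{-2}\psi(t(x-x_0))$, $A=m(x_0)$ and $\Lambda^2=\sum_jw_j(x_0)^2$. The bound (7) still holds, since $\psi$ has mean zero and absolutely summable Fourier coefficients. ∎

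## 4. Supersmooth regression functions

For smoother regression functions the lattice constant moves into the exponent. Fix $\alpha>0$, and let $\mathcal A$ be the class of $2\pi$-periodic functions with $\sum_te^{\alpha t^2}|\theta_t|^2\le L^2$.

**Theorem 4.** *Suppose that Assumptions X and E hold and that $\{\eta_j\}$ is Gaussian with spectral density $f_\eta(\lambda)\ge c|\lambda|^{\gamma_a-1}$. Put $\beta_h=\min\{\gamma_a,\alpha/v_h(\alpha)\}$.*

*(a) If $\Delta>0$, then $R_n(\mathcal A)=n^{-\beta_1+o(1)}$.*

*(b) If $\Delta=0$, then $n^{-\beta_\infty+o(1)}\le R_n(\mathcal A)\le n^{-\beta_1+o(1)}$.*

For the covariate of Example 1 and every $\Delta\ge0$, the exponent is
$$\min\Big\{\gamma_a,\ \frac{\alpha}{\alpha+v_{\rm lin}}\Big\},$$
where $v_{\rm lin}$ is the function of $\gamma_b$ in (4).

If the $X_j$ are observed, the exponent is $\gamma_a$ for every covariate satisfying Assumption X. Indeed, one can add artificial measurement errors of arbitrarily small variance and use $v_1(\alpha)\le\alpha+\sigma_U^2$. The lower bound $cn^{-\gamma_a}$ proved below remains valid.

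This gives a minimax form of the thesis of Honda (2009): the dependence of the covariate matters when there is measurement error. Its effect is favourable, and it acts through the whole spectrum, not only through the pole.

**Proof of Theorem 4.** Take $v>v_1(\alpha)$ in Proposition 1. The series estimator has truncation error at most $L^2e^{-\alpha T^2}=L^2n^{-\alpha/v}$. Its risk is thus at most $Cn^{-\alpha/v}+n^{-\gamma_a+o(1)}$, which proves the upper bounds.

Next compare the constant functions $0$ and $n^{-\gamma_a/2}$, with $e_j=0$. Let $\Sigma_\eta$ be the covariance matrix of $(\eta_1,\dots,\eta_n)$. Parseval's identity and the Cauchy–Schwarz inequality give the classical bound (cf. Adenstedt, 1974)
$$\mathbf 1^T\Sigma_\eta^{-1}\mathbf 1=\sup_{w\ne0}\frac{(\sum w_j)^2}{w^T\Sigma_\eta w}\le\frac1{2\pi}\int_{-\pi}^{\pi}\frac{|\sum_{j=1}^ne^{\mathrm ij\lambda}|^2}{f_\eta(\lambda)}d\lambda\le Cn^{\gamma_a}.$$
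The Kullback–Leibler divergence is therefore bounded. Le Cam's two-point method gives $R_n(\mathcal A)\ge cn^{-\gamma_a}$.

Finally, take $v<v_h(\alpha)$ and repeat the proof of (6) with $A=Le^{-\alpha t^2/2}$. Then $m_\omega\in\mathcal A$ and $A^2=n^{-\alpha/v+o(1)}$, so it remains to verify (5). In case (a), the two-point kernel used there satisfies (5) with $h=1$.

In case (b), $f_\eta\ge\rho^2$ for some $\rho>0$. Hence $\eta_j$ has the form $\rho N_j+\eta_j'$, where the $N_j$ are i.i.d. standard normal and independent of $\{\eta_j'\}$. Put $a=\sqrt2A/\rho$ and $Z_j=a\cos(tX_j+\omega)+N_j$, so that $Y_j=\rho Z_j+\eta_j'$.

In terms of the Hermite polynomials $H_r$, the density of $K(\cdot\mid\varphi)$ with respect to $N(0,1)$ is
$$\exp(az\cos\varphi-a^2\cos^2\varphi/2)=\sum_{r\ge0}(a\cos\varphi)^rH_r(z)/r!.$$
Let $p_l(z)$ be its $l$th Fourier coefficient in $\varphi$. Only terms with $r\ge|l|$ contribute to $p_l$. The density of $\nu$ is $p_0$, we have $c_l=p_l/p_0$, and Jensen's inequality gives $p_0\ge e^{-a^2/4}$. Therefore
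$$\|c_l\|_{L^2(\nu)}^2\le e^{a^2/4}\sum_{r\ge|l|}a^{2r}/r!\le e^{5a^2/4}a^{2|l|}.$$
This yields (5) with $h=\infty$. Letting $v\uparrow v_h(\alpha)$ finishes the proof. ∎

## 5. Proofs of propositions

For a nonzero ternary $k$ with $k_+$ entries equal to $1$ and $k_-$ entries equal to $-1$, put $P_k(z)=z^{k_+}\bar z^{k_-}$. Let $J$ be the set of integers in $[n/3,2n/3]$. For a finite set $S$, write $X_{j+S}=(X_{j+l})_{l\in S}$, and similarly for other sequences.

**Proof of Proposition 1.** We first show that, for each fixed nonzero ternary $k$, there are estimators satisfying
$$\mathrm E|\hat P_{k,t}-P_k(\theta_t)|^2\le n^{-1+o(1)}e^{t^2Q(k)}\tag{8}$$
uniformly in $1\le|t|\le T$.

Translate $k$ so that its support $S$ lies in $\{1,\dots,B\}$, and put $S'=S\cup(S+B)$. Define
$$\Pi_j=\prod_{l\in S}(Y_{j+l}-Y_{j+l+B}),\qquad j\in J.$$
The differences serve to remove the LRD of $\{\eta_j\}$. All indices in the product are distinct, so the $e_j$ drop out of its conditional mean. Given the covariates and measurement errors, that mean is $F(X_{j+S'})$, where
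$$F(x)=\mathrm E\prod_{l\in S}\{m(x_l)-m(x_{l+B})+\eta_l-\eta_{l+B}\}.$$

The function $F$ is periodic in each variable and has bounded $L^2$ norm on the torus. Its Fourier coefficients $F_u$ are thus bounded. Let $u^*$ equal $tk$ on $S$ and zero on $S+B$. On expanding $F$, every term except $\prod_{l\in S}m(x_l)$ is constant in some $x_l$ with $l\in S$. Since $t\ne0$, we obtain $F_{u^*}=P_k(\theta_t)$.

Put
$$\mu_j=\mathrm E(X_j\mid W^{(n)}),\qquad\Gamma_j=\mathrm{Var}(X_{j+S'}\mid W^{(n)}),\qquad\Gamma=\mathrm{Var}(G_{S'}).$$
These matrices are deterministic and $\Gamma_j\ge\Gamma\ge g_0I$. Define
$$\phi_u(j)=\exp\{-u^T(\Gamma_j-\Gamma)u/2+\mathrm iu^T\mu_{j+S'}\},\qquad\mathcal U=\{u\in\mathbb Z^{S'}:u^Tu\le C_1\log n\}.$$
Choose $C_1\ge4/g_0$ so large that $u^*\in\mathcal U$ for all $|t|\le T$. Integrating $F$ against the conditional normal law gives
$$\mathrm E(\Pi_j\mid W^{(n)})=\sum_{u\in\mathcal U}F_ue^{-u^T\Gamma u/2}\phi_u(j)+O(n^{-1}).\tag{9}$$
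The remainder is bounded deterministically by $C\sum_{u\notin\mathcal U}e^{-g_0u^Tu/2}$.

Regress $\Pi_j$ on $(\phi_u(j))_{u\in\mathcal U}$ by least squares. Let $M$ be the normalized Gram matrix, with entries $|J|^{-1}\sum_{j\in J}\overline{\phi_u(j)}\phi_{u'}(j)$. By Lemma 3, the event $\mathcal E=\{M\ge\lambda_nI\}$ has probability $1-O(n^{-1})$ for some deterministic $\lambda_n=n^{-o(1)}$.

On $\mathcal E$, the fitted coefficient of $\phi_{u^*}$ is $\sum_jw_j\Pi_j$. The weights depend only on $W^{(n)}$, and
$$\sum_j|w_j|^2=|J|^{-1}(M^{-1})_{u^*u^*}\le n^{-1+o(1)}.$$
By (9), its conditional bias is at most $Cn^{-1}\sum|w_j|\le n^{-1+o(1)}$. By Lemma 2, its conditional variance is at most $n^{-1+o(1)}$. Since $u^{*T}\Gamma u^*=t^2Q(k)$, we obtain (8) by setting
$$\hat P_{k,t}=e^{t^2Q(k)/2}\sum_jw_j\Pi_j\ \text{ on }\mathcal E,\qquad\hat P_{k,t}=0\ \text{ otherwise}.$$

To estimate $\theta_0$, use the same construction with $Y_j$ in place of $\Pi_j$, and with $S'=\{0\}$, $F=m$ and $u^*=0$. The second bound of Lemma 2 gives the error $n^{-\gamma_a+o(1)}$.

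Now choose $v'\in(v_1(\alpha),v)$. By (2), there is a finite set $\mathcal K$ of nonzero ternary sequences with $Q(k)+\alpha|k|\le v'$ whose sums have greatest common divisor one. Let $\hat\theta_t$ be a measurable minimizer of the continuous coercive function
$$d(z)=\max_{k\in\mathcal K}|\hat P_{k,t}-P_k(z)|^{1/|k|}.$$
Lemma 1 and the subadditivity of $x\mapsto x^{1/|k|}$ give
$$|\hat\theta_t-\theta_t|\le C\{d(\hat\theta_t)+d(\theta_t)\}\le2Cd(\theta_t).$$
By Jensen's inequality and (8),
$$\mathrm E\,d(\theta_t)^2\le\sum_{k\in\mathcal K}n^{(Q(k)/v-1)/|k|+o(1)}\le\sum_{k\in\mathcal K}n^{-\alpha/v-(1-v'/v)/|k|+o(1)}.$$
This is the required bound. If $v>v_{\rm lin}+\alpha$, take $\mathcal K$ to consist of one unit sequence. Then $\hat\theta_t=\hat P_{k,t}$ is linear. ∎

**Proof of Proposition 2.** Choose $v'\in(v,v_h(\alpha))$. By (2), there is $q\ge2$ such that
$$\max_j|k_j|\le h\ \text{ and }\ q\nmid\langle k\rangle\quad\Longrightarrow\quad Q(k)+\alpha|k|>v'.\tag{10}$$
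For the last assertion, note that $|c_l|\le1$, and choose $v'\in(v,v_{\rm odd})$ and $q=2$. Fix $\delta>0$ with $(1-\delta)v'>v$.

*Decomposition of the covariate.* Since $g$ is continuous and positive, there are $\tau>0$ and an even trigonometric polynomial $g_1$ such that
$$(1-\delta)g\le g_1\le g-\tau^2 .$$
Let $R\ge1$ bound the degree of $g_1$. We may represent $G_j=G_j'+G_j''+G_j'''$ by independent Gaussian processes, independent of $\{W_j\}$, with spectral densities $g_1$, $\tau^2$ and $g-g_1-\tau^2$. The covariances of $\{G_j'\}$ vanish beyond lag $R$, and the $G_j''$ are i.i.d. We have
$$tX_j+\omega=y_j+tG_j'+\omega+tG_j'',$$
where $y_j$ is a function of $\{W_l\}$ and $\{G_l'''\}$.

*Splitting.* Put $\varrho=e^{-t^2\tau^2/2}\le n^{-\tau^2/(2v)}$, and take $n$ so large that $\varrho\le1/8$. For fixed $y$, the density of $y+tG_j''$ modulo $2\pi$, with respect to the uniform law, is $\sum_l\varrho^{l^2}e^{\mathrm il(y-\varphi)}$.

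Given $\{W_l\}$, $\{G_l'\}$ and $\{G_l'''\}$, the $Z_j$ are therefore independent. With $y=y_j+tG_j'+\omega$, the $\nu$-density of $Z_j$ is
$$\sum_l\varrho^{l^2}c_l(z)e^{\mathrm ily}=(1-8\varrho)+8\varrho\,p^*(z\mid y).\tag{11}$$
Here
$$p^*(z\mid y)=\sum_ld_lc_l(z)e^{\mathrm ily},\qquad d_0=1,\qquad d_l=\varrho^{l^2-1}/8\ \ (l\ne0).$$
We have $c_0=1$, $|c_l|\le1$, $\int c_l\,d\nu=0$ for $l\ne0$, and $\sum_{l\ne0}d_l\le1/2$. Thus $p^*(\cdot\mid y)$ is a probability density bounded below by $1/2$.

By (11), we can generate the $Z_j$ as follows. Independently of everything else, declare each $j\le n$ *active* with probability $8\varrho$. Draw $Z_j$ from $p^*$ if $j$ is active and from $\nu$ otherwise.

We now condition on $\{W_l\}$, $\{G_l'''\}$ and the active set. Their joint law is free of $\omega$. It is therefore enough to bound the expected conditional total variation distance.

*Clusters.* Split the active set into clusters at every gap larger than $R$. The restrictions of $\{G_j'\}$ to different clusters are independent. Hence the conditional law of $(Z_j)$ is a product over the clusters and the inactive indices, and the latter carry no information on $\omega$.

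The probability that some cluster has more than $N$ points is at most $nR^N(8\varrho)^{N+1}$. Fix $N$ so large that this tends to zero.

Let $I$ be a cluster with $|I|\le N$, and put $Q_1(k)=\mathrm{Var}(\sum k_jG_j')\ge(1-\delta)Q(k)$. Integrating out $\{G_j'\}$, we find that $(Z_j)_{j\in I}$ has $\nu^{\otimes I}$-density
$$p_{I,\omega}(z)=\sum_{k\in\mathbb Z^I}e^{\mathrm i\omega\langle k\rangle}e^{-t^2Q_1(k)/2}\prod_{j\in I}d_{k_j}c_{k_j}(z_j)e^{\mathrm ik_jy_j}\ \ge\ 2^{-N}.$$

Let $\omega=2\pi r/q$. The terms with $q\mid\langle k\rangle$ cancel in $p_{I,\omega}-p_{I,0}$. For the others, (5) and (10) give
$$\|p_{I,\omega}-p_{I,0}\|_{L^2(\nu^{\otimes I})}\le2e^{-(1-\delta)t^2v'/2}\Big(\sum_ld_lC_0^{|l|}\Big)^N\le Ce^{-(1-\delta)t^2v'/2}.$$
Both densities are at least $2^{-N}$, so their squared Hellinger distance is at most $Ce^{-(1-\delta)t^2v'}$.

Squared Hellinger distance is subadditive over products, and there are at most $n$ clusters. When all clusters have at most $N$ points, the conditional squared Hellinger distance is thus at most
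$$Cn^{1-(1-\delta)v'/v}\to0 .$$
This proves the proposition. ∎

**Proof of Proposition 3.** Let $S$ be the support of $k$, and let $f_S$ be the density of $X_S$. Put
$$\Psi_t(x)=\frac{\prod_{l\in S}\chi(x_l)}{f_S(x)}\,e^{-\mathrm itk^Tx},\qquad Y_j^*=\prod_{l\in S}Y_{j+l}.$$
Expand the product in $\mathrm E\{\Psi_t(X_{j+S})Y_j^*\}$. The term containing only $m$ is $P_k(\vartheta(t))$. Every other nonzero term has a factor $\int\chi(x)e^{\pm\mathrm itx}dx$. For $T^{1/2}\le|t|\le T$ and every $D$, we thus have
$$\mathrm E\{\Psi_t(X_{j+S})Y_j^*\}=P_k(\vartheta(t))+O(T^{-D}).\tag{12}$$

With $\tilde\Psi_t$ from Lemma 6, define
$$\hat P=|J|^{-1}\sum_{j\in J}\tilde\Psi_t(W_{j+S})Y_j^*,\qquad P^\circ=|J|^{-1}\sum_{j\in J}\Psi_t(X_{j+S})Y_j^* .$$
Given the covariates and responses, summands of $\hat P$ with disjoint index sets are independent. Also $|Y_j|\le C+|\eta_j|$, and $\{\eta_j\}$ is independent of $\{(X_j,W_j)\}$. By Lemma 6, the expected conditional variance of $\hat P$ is at most
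$$n^{-1+o(1)}e^{t^2\tilde v(k)}=O(n^{-c}).$$
By the same lemma, its conditional mean differs from $P^\circ$ by $O(T^{-D})$ in $L^2$, for every $D$.

We bound $\mathrm{Var}(P^\circ)$ by integrating out $\{e_j\}$, $\{X_j\}$ and $\{\eta_j\}$ in turn. The first contributes $O(n^{-1})$, by conditional independence.

The functions $m$, $m'$, $\Psi_t$ and $\nabla\Psi_t/T$ are bounded. The covariance matrix of $(X_1,\dots,X_n)$ has norm $O(n^{1-\delta_X})$. By the Gaussian Poincaré inequality, the second contributes $O(T^2n^{-\delta_X})$.

What remains is an average of multilinear polynomials in $\eta_{j+S}$ with bounded coefficients. As in (13) below, its variance is at most
$$Cn^{-2}\sum_r\Big(\sum_{j=1}^n|a_{j-r}|\Big)^2\le n^{-\gamma_a+o(1)},$$
where $a_l=0$ for $l<0$.

Together with (12), these bounds give $\mathrm E|\hat P-P_k(\vartheta(t))|^2=O(T^{-D})$ for every $D$. Since $\langle k\rangle=1$, the map $P_k(z)=z|z|^{|k|-1}$ is a bijection. Put $\hat\vartheta(t)=P_k^{-1}(\hat P)$, and apply Lemma 1 and Jensen's inequality.

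For $|t|<T^{1/2}$, use a unit sequence in place of $k$. Then (12) holds without remainder, because $\mathrm E\eta_j=0$. The rest of the argument applies, since $e^{Ct^2}=n^{o(1)}$. ∎

## 6. Technical lemmas

The Efron–Stein, Gaussian Poincaré and Gaussian concentration inequalities can be found in Boucheron et al. (2013, Theorems 3.1, 3.20 and 5.6). Lemmas 2 and 3 use the notation of the proof of Proposition 1.

**Lemma 1.** *Let $\mathcal K$ be a finite set of nonzero ternary sequences whose sums have greatest common divisor one. Then, for all complex $z$ and $w$,*
$$|z-w|\le C\max_{k\in\mathcal K}|P_k(z)-P_k(w)|^{1/|k|}.$$

PROOF. Both sides are symmetric in $z$ and $w$, homogeneous of degree one, and invariant under a common rotation. We may therefore take $z=1$ and $w=re^{\mathrm i\varphi}$ with $0\le r\le1$. Call the maximum $d$. If $d\ge1$, the claim holds with $C=2$.

Otherwise $|1-r^{|k|}e^{\mathrm i\langle k\rangle\varphi}|\le d$ for all $k\in\mathcal K$. Hence $1-r\le1-r^{|k|}\le d$ and $|1-e^{\mathrm i\langle k\rangle\varphi}|\le2d$. Choose integers $n_k$ with $\sum n_k\langle k\rangle=1$. Then $|1-e^{\mathrm i\varphi}|\le2d\sum|n_k|$, and the claim follows. ∎

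**Lemma 2.** *Let $w_j$, $j\in J$, be functions of $W^{(n)}$. Uniformly in periodic $m$ with $\|m\|\le L$ and in $P_e$,*
$$\mathrm{Var}\Big(\sum_jw_j\Pi_j\,\Big|\,W^{(n)}\Big)\le C\sum_j|w_j|^2,\qquad\mathrm{Var}\Big(\sum_jw_jY_j\,\Big|\,W^{(n)}\Big)\le n^{1-\gamma_a+o(1)}\sum_j|w_j|^2 .$$

PROOF. We work conditionally on $W^{(n)}$. If $\Sigma_X$ is the covariance matrix of $(X_1,\dots,X_n)$, the conditional covariance matrix is $(\Sigma_X^{-1}+\sigma_U^{-2}I)^{-1}$. It lies between $g_0I$ and $\sigma_U^2I$.

We may thus write $X_j=\mu_j+V_j+V_j'$. Here the $V_j'$ are i.i.d. $N(0,g_0)$, and $V$ is an independent centred Gaussian vector with covariance at most $\sigma_U^2I$. Put $\tilde m(x)=\mathrm E\,m(x+V_1')$. The wrapped $N(0,g_0)$ density is smooth, so $\tilde m$, $\tilde m'$ and $\mathrm E\,m^2(x+V_1')$ are uniformly bounded. We split the variance into three parts.

Given $V$ and $\{\eta_j\}$, the $Y_j$ are independent, with means $\tilde m(\mu_j+V_j)+\eta_j$ and second moments at most $C(1+\eta_j^2)$. Products $\Pi_j$ more than $2B$ apart are then independent. The expected conditional variance is therefore at most $C\sum|w_j|^2$.

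Put $\zeta_j=\eta_j-\eta_{j+B}$. The conditional mean is
$$\sum_jw_j\prod_{l\in S}\{\tilde m(\mu_{j+l}+V_{j+l})-\tilde m(\mu_{j+l+B}+V_{j+l+B})+\zeta_{j+l}\}.$$
Each coordinate of $V$ occurs in at most $2|S|$ summands. By the Gaussian Poincaré inequality, the expected variance given $\{\eta_j\}$ is at most $C\sum|w_j|^2$.

Averaging over $V$ leaves $\sum_jw_jF_j(\zeta_{j+S})$, where the $F_j$ are multilinear polynomials with bounded coefficients. We have $\zeta_j=\sum_ra_r'\epsilon_{j-r}$ with $a_r'=a_r-a_{r+B}$, and Assumption E gives $\sum|a_r'|<\infty$.

By Hölder's inequality, resampling $\epsilon_r$ changes $F_j(\zeta_{j+S})$ by at most $C\sum_{l\in S}|a'_{j+l-r}|$ in $L^2$. The Efron–Stein and Minkowski inequalities give
$$\mathrm{Var}\Big(\sum_jw_jF_j(\zeta_{j+S})\Big)\le C\sum_r\Big(\sum_j|w_j|\sum_{l\in S}|a'_{j+l-r}|\Big)^2 .\tag{13}$$
By Young's convolution inequality, this is at most $C\sum|w_j|^2$.

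For $\sum w_jY_j$, the first two parts are treated in the same way. The third is $\mathrm{Var}(\sum w_j\eta_j)$. It is at most $2\sum_{r=0}^n|\mathrm{Cov}(\eta_0,\eta_r)|\sum_j|w_j|^2$, and Assumption E(ii) applies. ∎

**Lemma 3.** *There is a deterministic $\lambda_n=n^{-o(1)}$ such that $M\ge\lambda_nI$ with probability $1-O(n^{-1})$.*

PROOF. For $j\in J$ and large $n$, stationarity gives
$$\Gamma\le\Gamma_j\le\mathrm{Var}(X_{S'}\mid W_l,\ |l|\le n/4).$$
By martingale convergence, $\Gamma_j\to\Gamma$ uniformly in $j\in J$. Hence $n^{-o(1)}\le|\phi_u(j)|\le1$ uniformly in $u\in\mathcal U$.

The vector $\mu_{j+S'}$ is centred normal. Its covariance tends uniformly to $\mathrm{Var}(X_{S'})-\Gamma$, which is positive definite because $f>g$. Its density is thus bounded below on $[-\pi,\pi]^{S'}$. Parseval's identity gives
$$\mathrm E\Big|\sum_uz_u\phi_u(j)\Big|^2\ge n^{-o(1)}\sum_u|z_u|^2$$
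for all complex $z_u$. So $\mathrm EM\ge2\lambda_nI$ for some $\lambda_n=n^{-o(1)}$.

Each entry of $M$ is a function of $(\mu_1,\dots,\mu_n)$ with Lipschitz constant at most $C(\log n/n)^{1/2}$. The covariance matrix of this vector is at most $\Sigma_X$, whose norm is $O(n^{1-\delta_X})$. Gaussian concentration gives
$$\mathrm P(|M_{uu'}-\mathrm EM_{uu'}|>n^{-\delta_X/4})\le4\exp(-cn^{\delta_X/2}/\log n).$$
The size of $\mathcal U$ is at most a power of $\log n$. A union bound therefore shows that $M-\mathrm EM$ has norm at most $\lambda_n$ with the required probability. ∎

**Lemma 4.** *Let $k$ be a finitely supported integer sequence with $\langle k\rangle\ne0$.*

*(i) For $0<r<1$, we have $\sum_{j,l}k_jk_lr^{|j-l|}\ge1$.*

*(ii) In Example 1, $Q(k)\ge v_{\rm lin}$.*

PROOF. (i) Cut each edge of $\mathbb Z$ independently with probability $1-r$. Two points $j$ and $l$ lie in the same piece with probability $r^{|j-l|}$. The quadratic form is thus the expectation of $\sum_I(\sum_{j\in I}k_j)^2$, where $I$ runs over the pieces. At least one piece has a nonzero integer sum.

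(ii) Put $d=(1-\gamma_b)/2$, $x=2-2\cos\lambda$ and $a=\sigma_\xi^2/\sigma_U^2$. Then $g=\sigma_\xi^2/(a+x^d)$. The formula of Kato (1960), valid for $a>0$, $x>0$ and $0<d<1$, states that
$$\frac1{a+x^d}=\frac{\sin\pi d}{\pi}\int_0^\infty\frac{y^d}{a^2+2ay^d\cos\pi d+y^{2d}}\,\frac{dy}{y+x}.$$
The Fourier coefficients of $1/(y+2-2\cos\lambda)$ are a positive multiple of $r^{|l|}$, where $r\in(0,1)$ solves $r+1/r=y+2$. By (i), the desired inequality holds for each of these spectral densities. Both sides are linear in $g$, so it holds for their mixture. ∎

The next lemma is the Favard–Akhiezer–Krein theorem for second derivatives; see DeVore and Lorentz (1993, Chapter 7). The bound on the multipliers follows by applying the inequality to $\cos tx$.

**Lemma 5.** *For each $N\ge1$ there are real numbers $\ell_t=\ell_{-t}$, $|t|<N$, with $|\ell_t|\le1+\pi^2/8$ and the following property. Every $2\pi$-periodic $m$ with an $L$-Lipschitz derivative satisfies*
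$$\sup_x\Big|m(x)-\sum_{|t|<N}\ell_t\theta_te^{\mathrm itx}\Big|\le\frac{\pi^2L}{8N^2}.$$

**Lemma 6.** *Let $k$ be nonzero and ternary with support $S$. Let $\Xi\in C_c^\infty(\mathbb R^S)$ and $\Psi_t(x)=\Xi(x)e^{-\mathrm itk^Tx}$. There are polynomials $\tilde\Psi_t$, depending on $T$, such that, as $T\to\infty$, uniformly in $|t|\le T$ and for every $D$,*
$$\mathrm E\big|\mathrm E\{\tilde\Psi_t(W_S)\mid X_S\}-\Psi_t(X_S)\big|^2=O(T^{-D}),\qquad\mathrm E|\tilde\Psi_t(W_S)|^2\le e^{t^2\tilde v(k)+o(T^2)}.$$

PROOF. Put $p=|S|$. Choose linear coordinates $V_1,\dots,V_p$ of $X_S$ that are i.i.d. standard normal, with $V_1=k^TX_S/\kappa$. Expand $\Psi_t$ in the orthonormal basis $\prod_aH_{n_a}(V_a)/\sqrt{n_a!}$. These are eigenfunctions of $\mathcal L_a=-\partial_a^2+V_a\partial_a$ with eigenvalues $n_a$. We have
$$(\mathcal L_1-\kappa^2t^2)(\Xi e^{-\mathrm i\kappa tV_1})=e^{-\mathrm i\kappa tV_1}\{\mathcal L_1+\mathrm i\kappa t(2\partial_1-V_1)\}\Xi .$$
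For each integer $D\ge1$, the $L^2$ norm of $(\mathcal L_1-\kappa^2t^2)^D\Psi_t$ is therefore $O(T^D)$. For $a\ge2$, that of $\mathcal L_a^D\Psi_t$ is $O(1)$.

Keep the terms with $n_1\le\kappa^2t^2+T^{3/2}$ and $n_a\le T^{3/2}$ for $a\ge2$. The discarded part has $L^2$ norm $O(T^{-D/2})$ for every $D$.

Let $\tilde V_a$ be the same linear forms evaluated at $W_S$. To obtain $\tilde\Psi_t$, replace each retained product $\prod_aH_{n_a}(V_a)$ by the Wick product $:\!\prod_a\tilde V_a^{n_a}\!:$. The replacement is conditionally unbiased, by the generating function identity
$$\mathrm E\big[\exp\{y^T\tilde V-\mathrm{Var}(y^T\tilde V)/2\}\mid X_S\big]=\exp(y^TV-y^Ty/2).$$

The second moment of a Wick product is the permanent of the covariance matrix of its factors (Janson, 1997, Theorem 3.9). With $N=\sum n_a$, it is thus at most $N!\prod_a\mathrm{Var}(\tilde V_a)^{n_a}$. Here $\mathrm{Var}(\tilde V_1)=1+|k|\sigma_U^2/\kappa^2$, and
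$$\frac{N!}{\prod_an_a!}\le N^{N-n_1}=e^{O(T^{3/2}\log T)}.$$
Each normalized Wick product therefore has second moment at most $e^{t^2\tilde v(k)+o(T^2)}$. The coefficients are bounded and their number is polynomial in $T$, which gives the second assertion. ∎
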